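# Stability Without Gain: Lower Bounds for Collaboration Games in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy, Agarwal, Subramanian and Nickel (2026) associate a cooperative game with a multi-agent bandit algorithm and give conditions under which its core is non-empty on every instance. We ask how good an algorithm with this guarantee can be.

When each action has its own unknown 1-sub-Gaussian reward law, such an algorithm gains exactly nothing from collaboration. On every instance, the grand coalition's regret equals the sum of the stand-alone regrets. With $M$ agents and horizon $T$, this forces regret $\Omega(M\sqrt T)$ in place of $\sqrt{MT}$. When all actions share one unknown noise law, the guarantee can still raise regret from $O(1)$ to $\Omega(\sqrt{MT})$.

We then let the platform support the grand coalition with a subsidy $\varepsilon\le1$. For a fixed number of arms and $M\le T$, the optimal regret is $\min\{M\sqrt T,\ \sqrt{MT}+\sqrt{\log(1/\varepsilon)}\}$, up to a factor $O(\log MT)$. If rewards only have bounded variance and $M$ is large, every algorithm with regret $O(\sqrt{MT})$ needs a subsidy of order $\sqrt{MT}$.

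## 1 Introduction

A recommendation platform pools the feedback received by its creators because pooling speeds up learning. It would also like to promise that no group of creators would do better on its own.

Krishnamurthy et al. (2026) express this promise through a cooperative game in which a coalition is worth minus its total regret. They prove that the core is non-empty if new members never increase an agent's regret, a condition they call *the more the merrier*. For identical agents and long horizons, they derive convexity from a strict concavity assumption on single-agent regret. It is natural to look for an algorithm that keeps the promise and also has near-optimal regret. The following example shows the obstacle.

**Example 1 (Skewed feedback).** Two creators have actions $\{-1,+1\}$ and two rounds, and the unknown parameter is $\theta=0.1$. The noise is $1/3$ with probability $2/3$, and $-2/3$ otherwise. Each creator first plays $+1$ and then plays the sign of the average reward available to her.

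1. **Alone,** she errs with probability $1/3$.
2. **Together,** they err unless both noise values are $1/3$, and so with probability $5/9$.

Sharing hurts both creators, and the core is empty.

This rule is the explore-then-commit algorithm that Krishnamurthy et al. offer as satisfying their condition. Their proof treats the least-squares estimate as Gaussian, so it does not cover this noise. We ask whether any algorithm avoids the problem.

> *Can collaboration ever help if it is never allowed to hurt?*
>
> *If not, how much harm must be tolerated to obtain a given regret?*

### 1.1 Our Contributions

1. **Exact Stability (Section 3).** With action-dependent sub-Gaussian noise, an algorithm whose core is always non-empty has zero gain on every instance (Theorem 1). This holds for all finite action sets, all horizons and any number of agents. No substitute for the assumptions of Krishnamurthy et al. can therefore yield both stability and a benefit from sharing on this class.

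2. **A Common Noise Law (Section 3.1).** Their own model is narrower, since all actions share one noise law. Some gain is possible there, but stability can still turn constant regret into $\Omega(\sqrt{MT})$ (Theorem 2).

3. **Subsidized Stability (Section 4).** An algorithm with regret $R\le M\sqrt T/192$ needs a subsidy of $e^{-O(R^2)}$ under sub-Gaussian noise, and of $\sqrt{MT}\,e^{-O(R^2/MT)}$ under bounded variance (Theorem 3). We match the first trade-off up to a logarithmic factor in $R$, and the second, for two arms, up to constants (Corollary 3).

### 1.2 Related Work

**Collaborative Multi-Agent Bandits.** Without incentive constraints, $M$ agents with $K$ sub-Gaussian arms can attain total regret $\tilde O(\sqrt{KMT}+KM)$ (Howson et al., 2024). The closest negative result is due to Raghavan et al. (2018). They show that a majority can harm a minority under LinUCB, and that no algorithm always matches the better of the minority's pooled and separate LinUCB regrets. We compare an arbitrary algorithm with its own stand-alone version, and the loss is in total regret, so transfers cannot repair it. Baek and Farias (2021) study asymptotic bargaining between groups, and Barnea et al. (2026) sustain collaboration in equilibrium under a prior. Neither requires a guarantee on every instance at a fixed horizon.

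**Monotone Learning Rules.** Börgers et al. (2004) show that an update that improves the expected payoff in every environment must be affine in the observed payoff. Our lower bounds can be read as a many-sample counterpart. Our upper bound uses the affine LB-Prod update of Zimmert and Marinov (2024) and adapts their analysis.

**Completeness and Tests for a Mean.** Hiding a change of mean in a rare outlier goes back to Bahadur and Savage (1956). A known sub-Gaussian constant rules out their construction. Hoeffding (1977) proved that sufficiently rich families of mean-zero laws admit no non-trivial bounded symmetric unbiased estimator of zero. Lemma 1 is a version of his theorem, and Theorems 1 and 2 are reductions to it. Our main technical contribution is a quantitative form, Lemma 3, which to our knowledge is new. Its tools, Poissonization and polynomial approximation, are familiar from functional estimation (Wu and Yang, 2016).

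## 2 Setting & Preliminaries

**Multi-agent bandit problem.** There are $M$ agents and $T$ rounds, and we write $n=MT$. An *action profile* gives agent $a$ a finite set $X_{a,t}\subset\mathbb R^d$ in round $t$. In the *$K$-armed profile*, every $X_{a,t}$ equals $\{e_1,\dots,e_K\}$.

For a fixed profile, an instance consists of $\theta\in\mathbb R^d$ and a law $P_x$ for each action $x$, with mean $\langle\theta,x\rangle\in[-1,1]$. Each play of $x$ returns an independent draw from $P_x$. We classify instances by the noise $\xi$, which is the reward minus its mean.

- $\mathcal I_{\rm var}$: each action's noise has variance at most $1$.
- $\mathcal I_{\rm sg}$: each action's noise is 1-sub-Gaussian, that is, $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$.
- $\mathcal I_{\rm iid}$: the noise is 1-sub-Gaussian and has the same law for all actions.

Thus $\mathcal I_{\rm iid}\subset\mathcal I_{\rm sg}\subset\mathcal I_{\rm var}$. The class $\mathcal I_{\rm sg}$ is the usual sub-Gaussian model (Lattimore and Szepesvári, 2020; Howson et al., 2024). Krishnamurthy et al. assume a common noise law, as in $\mathcal I_{\rm iid}$.

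**Nature of collaboration.** An algorithm gives each coalition $S\subseteq[M]$ a measurable, possibly randomized policy based on that coalition's history. The policy may depend on $S$, $M$, $T$ and the entire action profile. Let $R_a^S$ be the expected pseudo-regret of agent $a$ in $S$.

**Transferable utility game.** The value and the *gain* of a coalition are
$$v(S)=-\sum_{a\in S}R_a^S,\qquad G(S)=v(S)-\sum_{a\in S}v(\{a\}).$$
We write $G=G([M])$. The game is *convex* if $v$ is supermodular. *The more the merrier* means that $R_a^{S'}\le R_a^S$ whenever $a\in S\subseteq S'$.

**Definition 1.** An algorithm is *$\varepsilon$-stable* on a class if every instance in the class admits payouts $(p_a)$ with
$$\sum_{a\in[M]}p_a\le v([M])+\varepsilon,\qquad \sum_{a\in S}p_a\ge v(S)\quad\text{for all }S\subsetneq[M].$$

For a given game, the least such subsidy is the cost of stability of Bachrach et al. (2009). Being $0$-stable means that the core is always non-empty. For $M\ge2$, which we assume in all lower bounds, $\varepsilon$-stability implies $G\ge-\varepsilon$. The lower bounds use nothing else about stability.

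**Reward tables.** Draw $n$ independent rewards for each action in advance, and let the $k$-th play of $x$ read the $k$-th entry of column $x$. This defines a run for any tuple $P=(P_x)$, even one whose means are not linear in $x$.

A *table functional* is a map $P\mapsto\mathbb E_Pf(\text{table})$, where $f$ is bounded and measurable. Averaging over the policy's randomness shows that the expectation of any function of the played actions is a table functional. So is any linear combination of such expectations across coalitions.

**Light laws.** Put $\psi_1(y)=y^2e^{2y^2}$ and $\psi_2(y)=y^2$. A law $Q$ is *light* if it has finite support and $\int\psi_1\,dQ<1/4$. A light law has mean in $[-1/2,1/2]$ and 1-sub-Gaussian noise (Claim 1, Appendix A). We write $\delta_y$ for the point mass at $y$.

## 3 Exact Stability

**Theorem 1.** *Fix any action profile, algorithm and coalition $S$. If $G(S)\ge0$ on every instance of $\mathcal I_{\rm sg}$, then $G(S)=0$ on every instance. In particular:*

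1. *If the algorithm is $0$-stable on $\mathcal I_{\rm sg}$, the grand coalition's regret always equals the sum of the stand-alone regrets.*
2. *If its game is convex throughout $\mathcal I_{\rm sg}$, the game is always additive.*
3. *If it satisfies the more the merrier throughout $\mathcal I_{\rm sg}$, no agent's regret depends on her coalition.*

We use the following form of Hoeffding's theorem, proved in Appendix A.

**Lemma 1 (after Hoeffding, 1977).** *Let $f:\mathbb R^k\to\mathbb R$ be bounded and measurable. If $\int f\,dQ^{\otimes k}=0$ for every light $Q$ with mean zero, then $\int f\,dP^{\otimes k}=0$ for every law $P$.*

**Lemma 2 (No dominance).** *Let $D$ be an $\mathbb R^d$-valued table functional. If $\langle\theta,D(P)\rangle\ge0$ for every $(\theta,P)\in\mathcal I_{\rm sg}$, then $D\equiv0$.*

*Proof.* Let $Q=(Q_x)$ be a tuple of light mean-zero laws, and let $u\in\mathbb R^d$. For small $\alpha>0$, the laws
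$$P^\alpha_x=(1-\alpha)Q_x+\alpha\,\delta_{\langle u,x\rangle}$$
are light and form an instance with parameter $\alpha u$. Hence $\langle u,D(P^\alpha)\rangle\ge0$. Table functionals are continuous in total variation, so $\langle u,D(Q)\rangle\ge0$. Since $u$ is arbitrary, $D(Q)=0$.

Now replace the laws $Q_x$ by arbitrary laws, one action at a time. At each step, integrate out all other columns and apply Lemma 1 to each coordinate of $D$. This shows that $D$ remains zero. ∎

*Proof of Theorem 1.* Define
$$D(P)=\mathbb E^S_P\sum_{a\in S}\sum_tx_{a,t}-\sum_{a\in S}\mathbb E_P^{\{a\}}\sum_tx_{a,t},$$
where the superscript names the coalition being run. The optimal rewards cancel in the gain, so $G(S)=\langle\theta,D(P)\rangle$. Lemma 2 gives the main claim.

Part 1 follows because a non-empty core implies $G\ge0$. Part 2 follows because convexity implies $G(S)\ge0$ for every $S$. In part 3, the non-negative terms $R_a^{\{a\}}-R_a^S$ sum to $G(S)=0$. ∎

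**Corollary 1.** *On the $K$-armed profile with $2\le K\le T$, every algorithm that is $0$-stable on $\mathcal I_{\rm sg}$ has grand-coalition regret at least $M\sqrt{KT}/8$ on some Gaussian instance.*

The proof is in Appendix B. Lemma 2 also rules out strictly concave regret on $\mathcal I_{\rm sg}$, even at a single time.

**Corollary 2.** *Let $R(t)$ be the regret of a single-agent algorithm on a fixed finite action set, and fix $t\ge1$. If $R(t+1)-R(t)\le R(t)-R(t-1)$ throughout $\mathcal I_{\rm sg}$, then equality holds on every instance.*

*Proof.* Apply Lemma 2 to $D(P)=\mathbb E_P[x_{t+1}-x_t]$. ∎

### 3.1 On a Common Noise Law

Theorem 1 does not extend to $\mathcal I_{\rm iid}$. Take two arms and $M=T=2$, and let singletons play uniformly at random. Let the pair try each arm once and then play the winner, breaking ties at random. The difference of the two noise values is symmetric, so the gain is never negative, and it is sometimes positive.

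Stability can nevertheless be very costly in this model. Let $M=2m$ and $h=1/\sqrt{mT}$. Give $m$ *choosers* the fixed action set $\{e_1,\ e_1+he_2\}$, and give $m$ *helpers* the set $\{e_2\}$.

**Theorem 2.** *Consider this profile with $m\le T$.*

1. *Some algorithm has grand-coalition regret less than $3$ on every instance of $\mathcal I_{\rm iid}$, and satisfies the more the merrier whenever the noise is Gaussian.*
2. *Every algorithm that is $0$-stable on $\mathcal I_{\rm iid}$ has grand-coalition regret at least $\sqrt{mT}/14$ on some Gaussian instance of $\mathcal I_{\rm iid}$.*

*Proof sketch.* The helpers observe $\theta_2$ directly, and its sign is all that the choosers need. This gives part 1. For part 2, stability forces the choosers' overall action frequencies at $\theta_2=0$ to be the same together as alone. By Lemma 1, this remains true after a constant is added to every reward. The shifted environment is nearly indistinguishable from a true instance with $\theta_2=\pm1/2$, so the choosers cannot act on what the helpers see. The full proof is in Appendix B.

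## 4 Subsidized Stability

Theorem 1 says that a gain on one instance forces a loss on another. We now bound the size of that loss.

**Theorem 3.** *Consider the $K$-armed profile with $K\ge2$. Suppose the grand coalition's regret is at most $R$ throughout $\mathcal I_{\rm sg}$, where $0<R\le M\sqrt T/192$. Then $R\ge\sqrt n/64$, and for an absolute constant $C$:*

1. *Some instance of $\mathcal I_{\rm sg}$ has $G\le-\exp(-CR^2)$.*
2. *Some instance of $\mathcal I_{\rm var}$ has $G\le-\sqrt n\,\exp(-CR^2/n)$.*

The key step is a quantitative form of Lemma 1. Let $B_\mu$ be the law on $\{-1/4,1/4\}$ with mean $\mu$.

**Lemma 3.** *Let $F(P)=\int f\,dP^{\otimes n}$ with $|f|\le1$. Suppose that $|F(B_\mu)|\ge1/4$, where $\Delta=|\mu|$ satisfies $1/(8\sqrt n)\le\Delta\le1/24$. For each $\ell\in\{1,2\}$ there is a finitely supported mean-zero law $Q$ with*
$$Q(\{\tfrac14\})\ge\tfrac14,\qquad Q(\{-\tfrac14\})\ge\tfrac14,\qquad\int\psi_\ell\,dQ<\tfrac14,$$
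*such that, for an absolute constant $C$,*
$$|F(Q)|\ge\begin{cases}\exp(-Cn^2\Delta^2),&\ell=1,\\ \exp(-Cn\Delta^2),&\ell=2.\end{cases}$$

*Proof sketch of Theorem 3.* The full proofs are in Appendix C.

**Step 1: Low regret changes behaviour.** Let $F$ be the frequency of arm 1 in the grand coalition minus its average frequency among singletons. The coalition must detect a gap $\Delta\asymp R/n$ that a single agent cannot detect. So $|F(B_\mu)|\ge1/4$ for $\mu=\Delta$ or $\mu=-\Delta$.

**Step 2: Moving to a tie.** An outlier of size about $R$ and mass about $1/n$ cancels the mean while keeping $|F|$ bounded below. A sub-Gaussian law, however, allows this outlier only mass $e^{-\Omega(R^2)}$. Lemma 3 bridges the difference by polynomial extrapolation from allowed laws, doubling the outlier at each stage. An outlier of size $L$ needs degree only $O(R/L)$, which costs a factor $e^{O(RL)}$. The product over all stages is $e^{O(R^2)}$.

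**Step 3: Breaking the tie.** We now have tied arms and $F\ne0$. We move the mean of arm 1 slightly against the coalition's relative preference, which makes the gain negative.

### 4.1 On a Matching Algorithm

**Algorithm description.** The algorithm below runs LB-Prod (Zimmert and Marinov, 2024) on clipped rewards. We delay its feedback by $M$ steps and damp its updates to compensate. Every coalition can then run the same process, and its size only determines the number of steps.

**Algorithm 1.** *Input:* a coalition of size $m\le M$, $K$ arms, and a clipping level $L\ge1$.

1. Order the members uniformly at random. In round $t$, the $k$-th member performs step $\tau=(t-1)m+k$. Let $w_1$ be uniform on $[K]$.
2. At step $\tau$, put $\tau^\circ=\max\{1,\tau-M+1\}$. Play $i\sim w_{\tau^\circ}$, and clip the reward to $[-L,L]$ to obtain $\bar y_\tau$.
3. After each round, process its steps in order. For step $\tau$ with arm $i$, set
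$$\eta_\tau=\min\Big\{\sqrt{K/\tau},\ \frac1{2L},\ \frac1{6M}\Big\},\qquad\lambda_\tau=\min_j\frac{w_{\tau^\circ,j}}{w_{\tau,j}},$$
$$u_{\tau,j}=\eta_\tau\lambda_\tau\bar y_\tau\,\frac{w_{\tau,i}}{w_{\tau^\circ,i}}\Big(\mathbf 1\{i=j\}-\frac{w_{\tau,i}w_{\tau,j}}{\|w_\tau\|_2^2}\Big),\qquad w_{\tau+1,j}=w_{\tau,j}(1+u_{\tau,j}).$$

**Theorem 4.** *Consider Algorithm 1 on the $K$-armed profile.*

1. *On instances of $\mathcal I_{\rm var}$ with rewards in $[-L,L]$, its game is convex and it satisfies the more the merrier.*
2. *Let $0<\varepsilon\le1$ and $L=1+\sqrt{2\log(16n/\varepsilon)}$. On $\mathcal I_{\rm sg}$, both properties hold up to an additive $\varepsilon$, and the algorithm is $\varepsilon$-stable.*

*In both cases, a coalition of size $m$ has regret $O\big((\sqrt{KmT}+KM+KL)\log(K+n)\big)$.*

**Corollary 3.** *Let $2\le M\le T$ and $0<\varepsilon\le1$. On the $K$-armed profile, let $R^*(\mathcal I,\varepsilon)$ be the minimax grand-coalition regret on $\mathcal I$ among algorithms that are $\varepsilon$-stable on $\mathcal I$.*

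1. *For fixed $K\ge2$, up to a factor $O(\log MT)$,*
$$R^*(\mathcal I_{\rm sg},\varepsilon)\asymp\min\Big\{M\sqrt T,\ \sqrt{MT}+\sqrt{\log(1/\varepsilon)}\Big\}.$$
2. *For $K=2$ and $\log(MT/\varepsilon)\le M$, up to absolute constants,*
$$R^*(\mathcal I_{\rm var},\varepsilon)\asymp\sqrt{MT\log(MT/\varepsilon)}.$$

Both results are proved in Appendix C.

**Remark (Practicality).** Under sub-Gaussian noise, an exponentially small subsidy is both necessary and sufficient for near-optimal regret. Under bounded variance the obstruction is much larger. If $M$ is large and the regret is $O(\sqrt{MT})$, the required subsidy is a constant fraction of that regret bound.

## 5 Conclusion

On the standard sub-Gaussian class, an always non-empty core leaves no surplus to divide. A known reward range or a small subsidy restores the benefit of pooling, and Corollary 3 gives the rate at which subsidy buys regret. We leave open the sharp dependence on the number of arms, the logarithmic gap in the sub-Gaussian trade-off, and which action profiles make stability costly under a common noise law.

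# Supplementary Materials

## A Fundamentals

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound $\mathrm{KL}\le\chi^2$.

**Claim 1.** *If $Y$ has a light law with mean $\mu$, then $|\mu|\le1/2$ and $Y-\mu$ is 1-sub-Gaussian.*

*Proof.* First, $\mu^2\le\mathbb E\psi_1(Y)<1/4$. We use the inequalities
$$e^u\le1+u+\tfrac12u^2e^{|u|},\qquad e^{-u}(1+u)\le1,\qquad|\lambda|(|Y|+|\mu|)\le\tfrac{\lambda^2}4+2Y^2+2\mu^2.$$
They give
$$\mathbb Ee^{\lambda(Y-\mu)}\le1+\tfrac{\lambda^2}2e^{\lambda^2/4+2\mu^2}\,\mathbb E\psi_1(Y)\le1+\tfrac{\lambda^2}4e^{\lambda^2/4}\le e^{\lambda^2/2}.\qquad∎$$

*Proof of Lemma 1.* Symmetrizing $f$ changes none of the integrals, so assume that $f$ is symmetric. We show that $f(y_1,\dots,y_k)=0$ at every point.

Fix $L>0$ and let $\mathcal Y=\{0,\pm L,y_1,\dots,y_k\}$. Let $V$ be the space of signed measures $A$ on $\mathcal Y$ with $\sum_yyA(y)=0$. Consider those $A\in V$ that are positive at every point and satisfy $\sum_y\psi_1(y)A(y)<\frac14\sum_yA(y)$. They form an open subset of $V$. It is non-empty because $\mathcal Y$ has points of both signs and we may add any mass at $0$.

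Each such $A$ is a multiple of a light mean-zero law. So the polynomial $A\mapsto\int f\,dA^{\otimes k}$ vanishes on this open set, and hence on $V$. By polarization,
$$\int f\,d(A_1\otimes\dots\otimes A_k)=0\qquad\text{for all }A_1,\dots,A_k\in V.$$
Taking $A_i=\delta_{y_i}-(y_i/L)\delta_L$ and expanding gives
$$|f(y_1,\dots,y_k)|\le\|f\|_\infty\Big(\prod_i(1+|y_i|/L)-1\Big).$$
Let $L\to\infty$. ∎

## B Missing Proofs from Section 3

### B.1 Proof of Corollary 1

By Theorem 1, it suffices to bound the sum of the stand-alone regrets, for which we use the standard argument. Take unit Gaussian noise and $\Delta=\frac12\sqrt{K/T}$. Let $\mathbb E_k$ refer to $\theta=\Delta e_k$ and $\mathbb E_0$ to $\theta=0$. If $N_k$ counts one stand-alone agent's plays of arm $k$, then Pinsker's inequality gives
$$\mathbb E_kN_k\le\mathbb E_0N_k+\tfrac12T\Delta\sqrt{\mathbb E_0N_k}.$$
The average of the right side over $k$ is at most $T/K+T/4\le3T/4$. Each agent's regret, averaged over $k$, is therefore at least $\Delta T/4=\sqrt{KT}/8$. Sum over the agents and choose the worst $k$. ∎

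### B.2 Proof of Theorem 2

Write $x'=e_1+he_2$.

**Part 1.** Each chooser looks at the sum of the rewards seen so far by the helpers in her coalition. She plays $x'$ if it is positive, plays $e_1$ if it is negative, and tosses a fair coin if it is zero. Under Gaussian noise, her error probability is non-increasing in the number of helpers, so the more the merrier holds.

Now take any instance of $\mathcal I_{\rm iid}$ with $\theta_2\ne0$. In the grand coalition, she errs in round $t+1$ with probability at most $e^{-mt\theta_2^2/2}$. Since $|\theta_2|\le1$, the total regret is at most
$$mh|\theta_2|\sum_{t=0}^{T-1}e^{-mt\theta_2^2/2}\le mh\Big(1+\min\Big\{T|\theta_2|,\frac2{m|\theta_2|}\Big\}\Big)\le\sqrt{m/T}+\sqrt2<3.$$

**Part 2.** Let $g(P)$ and $s(P)$ be the expected fractions of the $mT$ chooser plays that go to $x'$, in the grand coalition and among singletons respectively. Put $F=g-s$. On any instance, $G=mTh\theta_2F(P)$.

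Fix $c\in\{-1/2,1/2\}$. For a law $Q$, let $P(\theta,Q)$ give action $x$ the law of
$$\langle\theta,x\rangle+(\xi+Z)/\sqrt2,\qquad\xi\sim Q\text{ and }Z\sim\mathcal N(0,1)\text{ independent}.$$
If $Q$ is light with mean zero and $\theta=(-c,\theta_2)$ with $|\theta_2|\le1/2$, this is an instance of $\mathcal I_{\rm iid}$. Stability gives $\theta_2F\ge0$. The Gaussian component makes $F$ continuous in $\theta_2$, so
$$F\big(P((-c,0),Q)\big)=0.$$

The left side has the form $\int f\,dQ^{\otimes3n}$ with $f$ bounded. By Lemma 1, it also vanishes for $Q=\delta_{\sqrt2c}$. That is, $g(P^c)=s(P^c)$ for the tuple
$$P^c_{e_1}=P^c_{x'}=\mathcal N(0,\tfrac12),\qquad P^c_{e_2}=\mathcal N(c,\tfrac12).$$

A stand-alone chooser never sees a reward of $e_2$, so $s_0=s(P^c)$ does not depend on $c$. Choose $c=1/2$ if $s_0\le1/2$, and $c=-1/2$ otherwise. Consider the instance $\theta=(0,c)$ with noise $\mathcal N(0,\frac12)$. The action that is suboptimal for choosers in this instance has gap $h/2$, and under $P^c$ the grand coalition plays it with frequency at least $1/2$.

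The instance differs from $P^c$ only in that $x'$ has mean $hc$. At most $mT$ rewards of $x'$ are read, so the KL divergence between the two runs is at most $mTh^2c^2=1/4$. The regret on the instance is thus at least
$$mT\cdot\frac h2\Big(\frac12-\frac1{\sqrt8}\Big)\ge\frac{\sqrt{mT}}{14}.\qquad∎$$

## C Missing Proofs from Section 4

### C.1 Proof of Lemma 3

By reflection, assume $\mu=\Delta$. Write $B=B_\Delta$, $\psi=\psi_\ell$ and $\varphi(L)=\psi(L)/L$. The function $\varphi$ is increasing on $(0,\infty)$.

**Step 1: A ladder of outliers.** Put $L_0=1/4$ if $\ell=1$, and $L_0=1/(32\Delta)$ if $\ell=2$. In both cases $1/4\le L_0<12n\Delta$. Let $L_j=2^jL_0$, and let $J$ be the least index with $L_J\ge12n\Delta$. Then $J\ge1$ and $L_J<24n\Delta$. For $0\le j\le J$, define
$$Q_j=(1-\alpha_j)B+\alpha_j\delta_{-L_j},\qquad\alpha_j=\frac{\Delta}{L_j+\Delta}\le\frac\Delta{L_j}\le\frac16.$$
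Each $Q_j$ has mean zero and has mass at least $\frac56\cdot\frac5{12}>\frac14$ at each of $\pm1/4$. Moreover, $|F(Q_J)-F(B)|\le2n\alpha_J\le1/6$, so
$$|F(Q_J)|\ge1/12.\tag{1}$$

**Step 2: Allowed mixtures.** Put $\sigma_j=2^{-j}\varphi(L_0)/\varphi(L_j)$. Call $s=(s_1,\dots,s_J)$ *allowed* if $s_j\in[\sigma_j/2,\sigma_j]$ for all $j$. With $s_0=1$ and $s_{J+1}=0$, define
$$Q(s)=Q_0+\sum_{j=1}^Js_j(Q_j-Q_{j-1})=\sum_{j=0}^J(s_j-s_{j+1})Q_j.$$
Since $\sigma_j\le\sigma_{j-1}/2$, an allowed sequence is non-increasing. So $Q(s)$ is a mixture of the $Q_j$, and
$$\int\psi\,dQ(s)\le\psi(\tfrac14)+\Delta\sum_{j=0}^J\sigma_j\varphi(L_j)\le\psi(\tfrac14)+2\Delta\varphi(L_0).$$
This is less than $0.1$ for $\ell=1$ and equals $1/8$ for $\ell=2$. Every allowed $Q(s)$ therefore meets the constraints of the lemma. It remains to bound $\beta=\max_{s\text{ allowed}}|F(Q(s))|$ from below.

**Step 3: Poissonization.** Let $\mathcal Y$ be the union of the supports of the $Q_j$. Consider real power series in $(z_y)_{y\in\mathcal Y}$ with absolutely summable coefficients. With the $\ell_1$ norm of the coefficients, they form a commutative Banach algebra.

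For a law $P$ on $\mathcal Y$, put $\widetilde P=2n\sum_yP(y)(z_y-1)$. Then $e^{\widetilde P}$ is the generating function of the counts in a sample from $P$ of size $N\sim\mathrm{Poisson}(2n)$. In particular, $\|e^{\widetilde P}\|=1$.

Define a linear functional $\Lambda$ on monomials as follows. If the monomial has degree less than $n$, its value is $0$. Otherwise, order the corresponding multiset uniformly at random and take the expectation of $f$ on the first $n$ entries. Then $\|\Lambda\|\le1$ and
$$\Lambda(e^{\widetilde P})=\pi F(P),\qquad\pi=\mathbb P(N\ge n)\ge1-\frac{2n}{(n+1)^2}\ge\frac12,\tag{2}$$
by Chebyshev's inequality.

For $1\le j\le J$, let $A_j=\widetilde Q_j-\widetilde Q_{j-1}$. Its constant term vanishes, so
$$\|A_j\|\le4n(\alpha_j+\alpha_{j-1})\le\rho_j:=12n\Delta/L_j.$$
By the choice of $J$, we have $\rho_j>2^{J-j-1}$.

**Step 4: Extrapolation at one scale.** Fix $j$ and let $k=\lceil12\rho_j\rceil$. Take equally spaced nodes $s_{j,0},\dots,s_{j,k-1}$ from $\sigma_j/2$ to $\sigma_j$. Let $c_{j,i}$ be their Lagrange weights for evaluation at $1$, and put
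$$E_j=\sum_ic_{j,i}\,e^{(s_{j,i}-1)A_j}.$$

On $[0,1]$, the $k$-th derivative of $s\mapsto e^{(s-1)A_j}$ has norm at most $\rho_j^ke^{\rho_j}$. Apply the Lagrange remainder formula after composing with any linear functional of norm one. All nodes are within distance $1$ of the point $1$, so
$$\|E_j-1\|\le\frac{\rho_j^ke^{\rho_j}}{k!}\le e^{\rho_j}\Big(\frac{e\rho_j}k\Big)^k\le e^{\rho_j-k}\le e^{-11\rho_j}.\tag{3}$$

The node spacing is $\gamma=\sigma_j/(2(k-1))$, so $|c_{j,i}|\le1/(\gamma^{k-1}\,i!\,(k-1-i)!)$. Summing over $i$ gives
$$\sum_i|c_{j,i}|\le\frac{(2/\gamma)^{k-1}}{(k-1)!}\le\Big(\frac{4e}{\sigma_j}\Big)^{k-1}\le\Big(\frac{4e}{\sigma_j}\Big)^{12\rho_j}.\tag{4}$$

**Step 5: Combining the scales.** We have $\sum_je^{-11\rho_j}\le\sum_{i\ge0}e^{-5.5\cdot2^i}<0.005$. By (3),
$$\Big\|\prod_jE_j-1\Big\|\le e^{0.005}-1<\frac1{48}.$$
With (1) and (2), this yields
$$\Big|\Lambda\Big(e^{\widetilde Q_J}\prod_jE_j\Big)\Big|\ge\frac1{24}-\frac1{48}=\frac1{48}.$$

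On the other hand, $\widetilde Q_J+\sum_j(s_j-1)A_j=\widetilde{Q(s)}$. Expanding the product therefore writes $e^{\widetilde Q_J}\prod_jE_j$ as a linear combination of terms $e^{\widetilde{Q(s)}}$ with $s$ allowed and coefficients $\prod_jc_{j,i_j}$. By (2) and (4),
$$\log\frac1\beta\le\log48+144\,n\Delta\sum_{j=1}^J\frac{\log(4e/\sigma_j)}{L_j}.$$

If $\ell=1$, then $1/\sigma_j\le4^je^{2L_j^2}$, so the sum is $O(1+L_J)$. Since $n\Delta\ge1/8$ and $L_J<24n\Delta$, we obtain $\log(1/\beta)=O(n^2\Delta^2)$.

If $\ell=2$, then $1/\sigma_j=4^j$, so the sum is $O(1/L_0)=O(\Delta)$. Since $n\Delta^2\ge1/64$, we obtain $\log(1/\beta)=O(n\Delta^2)$. ∎

### C.2 Proof of Theorem 3

Let arm 1 have law $P$, and let every other arm always return $0$. Let $g(P)$ and $s(P)$ be the expected fractions of the $n$ plays that go to arm 1, in the grand coalition and among singletons respectively. Then $F=g-s$ has the form $\int f\,dP^{\otimes n}$ with $|f|\le1$. If $P$ has mean $\mu$, then
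$$G=n\mu F(P).\tag{5}$$

Put $\Delta=8R/n\le1/(24\sqrt T)$. The regret bound gives $g(B_\Delta)\ge7/8$ and $g(B_{-\Delta})\le1/8$. Also,
$$\mathrm{KL}(B_\Delta\|B_{-\Delta})=4\Delta\log\frac{1+4\Delta}{1-4\Delta}\le64\Delta^2,$$
so samples of size $k$ from these two laws are within total variation $6\Delta\sqrt k$.

Taking $k=n$ gives $3/4\le6\Delta\sqrt n$. Hence $\Delta\ge1/(8\sqrt n)$ and $R\ge\sqrt n/64$. Taking $k=T$ for each singleton gives $s(B_\Delta)-s(B_{-\Delta})\le1/4$. Therefore $F(B_\Delta)-F(B_{-\Delta})\ge1/2$, and Lemma 3 applies to one of the two laws.

Fix $\ell$, let $Q$ be the law given by the lemma, and put $\beta=|F(Q)|\le1$. Define
$$\mu=-\frac{F(Q)}{16\sqrt n},\qquad P=Q+2\mu\,(\delta_{1/4}-\delta_{-1/4}).$$
Then $P$ is a law with mean $\mu$, and $\int\psi_\ell\,dP=\int\psi_\ell\,dQ<1/4$. So the instance lies in $\mathcal I_{\rm sg}$ if $\ell=1$, and in $\mathcal I_{\rm var}$ if $\ell=2$.

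Since $\chi^2(P\|Q)\le32\mu^2$, Pinsker's inequality gives $|F(P)-F(Q)|\le8|\mu|\sqrt n=\beta/2$. Thus $F(P)$ has the opposite sign to $\mu$ and has absolute value at least $\beta/2$. By (5),
$$G\le-\sqrt n\,\beta^2/32.$$
Substitute the bounds on $\beta$ with $n\Delta=8R$. The factor $1/32$ is absorbed into the exponent because $R^2/n\ge64^{-2}$. ∎

### C.3 Proof of Theorem 4

**The process is well defined.** The vector $w_{\tau^\circ}$ depends only on steps up to $\tau-M$. These belong to earlier rounds because $m\le M$.

Fix a step and drop the index $\tau$, writing $w^\circ=w_{\tau^\circ}$ and $w'=w_{\tau+1}$. Put
$$\Pi=I-ww^\top/\|w\|_2^2,\qquad\kappa_i=\lambda w_i/w_i^\circ\le1.$$
If arm $i$ is played, then $u_j=\eta\bar y\kappa_i\Pi_{ij}$. Hence $|u_j|\le\eta|\bar y|\le1/2$. Also $\Pi w=0$, so $w'$ is a positive probability vector. The law of the process does not depend on $m$.

Let $\nu_i$ be the mean clipped reward of arm $i$, and let $*$ denote an arm maximizing it. Define
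$$r_\tau=\nu_*-\langle w_\tau,\nu\rangle,\qquad\bar R(N)=\sum_{\tau\le N}\mathbb Er_{\tau^\circ}.$$
Because the members are ordered at random, each has regret $\bar R(mT)/m$ when regret is measured with the means $\nu$.

**One-step moments.** Let $\mathbb E_\tau$ condition on steps $1,\dots,\tau-1$. Put $q_j=w_j^2/\|w\|_2^2$ and $\bar\nu=\langle q,\nu\rangle$. Every clipped reward has second moment at most $2$, and $w_i^\circ\kappa_i=\lambda w_i\le w_i$. Therefore
$$\mathbb E_\tau u_j=\eta\lambda w_j(\nu_j-\bar\nu),\qquad\mathbb E_\tau u_j^2\le2\eta^2\sum_iw_i\Pi_{ij}^2\le4\eta^2w_j.\tag{6}$$
The last bound uses $\Pi_{jj}^2\le1$, and $w_i\Pi_{ij}^2\le w_jq_i$ for $i\ne j$.

**Concavity.** By (6),
$$\mathbb E_\tau\langle w'-w,\nu\rangle=\eta\lambda\sum_jw_j^2(\nu_j-\bar\nu)^2\ge0.$$
So $\mathbb Er_\tau$ is non-increasing, and $\bar R$ is concave with $\bar R(0)=0$. It follows that $\bar v(S)=-\bar R(|S|T)$ is supermodular and that $\bar R(mT)/m$ is non-increasing in $m$.

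**Regret.** For $u\ge-1/2$ we have $1/(1+u)\le1-u+2u^2$. Using (6), $|\nu_j|\le\sqrt2$ and $\eta\le1/6$,
$$\mathbb E_\tau\frac1{w_j'}-\frac1{w_j}\le-\eta\lambda(\nu_j-\bar\nu)+8\eta^2\le1.\tag{7}$$
Let $\Phi_\tau=1/w_{\tau,*}+\sum_j\log w_{\tau,j}$. Combining (6), (7) and $\log(1+u)\le u$ gives
$$\mathbb E_\tau\Phi_{\tau+1}\le\Phi_\tau-\eta_\tau\lambda_\tau r_\tau+8\eta_\tau^2.$$
We have $\Phi_1\le K$. By (7), $\mathbb E[1/w_{N+1,j}]\le K+N$, so Jensen's inequality gives $\mathbb E\Phi_{N+1}\ge-K\log(K+N)$. Since $\eta_\tau^2\le K/\tau$, summing yields
$$\sum_{\tau\le N}\eta_\tau\,\mathbb E[\lambda_\tau r_\tau]\le9K\big(1+\log(K+N)\big).$$

At step $s$, every weight is multiplied by a factor in $[1-\eta_s|\bar y_s|,\,1+\eta_s|\bar y_s|]$. As $r_\tau$ is a non-negative combination of the weights,
$$\lambda_\tau r_\tau\ge r_{\tau^\circ}\prod_{s=\tau^\circ}^{\tau-1}\frac{1-\eta_s|\bar y_s|}{1+\eta_s|\bar y_s|}\ge r_{\tau^\circ}\Big(1-2\sum_{s=\tau^\circ}^{\tau-1}\eta_s|\bar y_s|\Big).$$
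Given the steps before $\tau^\circ$, the last bracket has expectation at least $1-2\sqrt2/6>1/2$. So $\mathbb Er_{\tau^\circ}\le2\,\mathbb E[\lambda_\tau r_\tau]$, and
$$\bar R(N)\le\frac{18K(1+\log(K+N))}{\eta_N}=O\big((\sqrt{KN}+KL+KM)\log(K+N)\big).$$

**Removing the clipping.** In part 1, clipping has no effect, and the proof is complete. In part 2 we have $L\ge2$, so clipping changes each mean by at most
$$\int_{L-1}^\infty2e^{-s^2/2}\,ds\le2e^{-(L-1)^2/2}=\frac{\varepsilon}{8n}=:b.$$
Hence $|R_a^S-\bar R(|S|T)/|S||\le2bT$. The more the merrier holds up to $4bT\le\varepsilon$, and supermodularity holds up to $8bn=\varepsilon$. Each coalition's regret changes by at most $1/4$.

Finally, take $p_a=-\bar R(n)/M+2bT$. Then $\sum_{a\in S}p_a\ge v(S)$ for every $S$, and $\sum_ap_a\le v([M])+4bn$. This proves $\varepsilon$-stability. ∎

### C.4 Proof of Corollary 3

**Part 1.** Let an $\varepsilon$-stable algorithm have worst-case regret at most $R$. By Theorem 3, either $R>M\sqrt T/192$, or both $R\ge\sqrt n/64$ and $CR^2\ge\log(1/\varepsilon)$. This is the lower bound.

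Since $M\le\sqrt n$, Theorem 4 gives regret $O((\sqrt n+\sqrt{\log(1/\varepsilon)})\log n)$. Alternatively, each agent can ignore the others and run Algorithm 1 with the parameters for $M=1$ and $\varepsilon=1$. The game is then additive, and the total regret is $O(M\sqrt T\log T)$.

**Part 2, lower bound.** If $R>M\sqrt T/192$, the claim follows from $\log(n/\varepsilon)\le M$. Otherwise, Theorem 3 gives
$$CR^2/n\ge\log(\sqrt n/\varepsilon)\ge\tfrac12\log(n/\varepsilon).$$

**Part 2, upper bound.** We use the median-of-means estimator (Lugosi and Mendelson, 2019, Theorem 2). There is an absolute constant $C_0$ with the following property. Given $\gamma\le1/2$ and $k\ge C_0\log(1/\gamma)$ i.i.d. samples of variance at most $8$, the estimator's error is at most $C_0\sqrt{\log(1/\gamma)/k}$ with probability at least $1-\gamma$. Take $\gamma=\varepsilon/(2nT)$.

Let every proper coalition play uniformly at random, so that $v$ is additive on proper coalitions. The grand coalition also starts uniformly. It records $2y$ for a reward $y$ from arm 1, and $-2y$ for a reward from arm 2. These records have mean $\Delta=\theta_1-\theta_2$ and variance at most $8$. After each round with enough records, it estimates $\Delta$. Once the estimate exceeds the error bound in absolute value, it commits to the indicated arm.

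With probability at least $1-\varepsilon/(2n)$, all estimates are accurate. Since $|\Delta|\le2$, wrong commitments contribute at most $\varepsilon$ to the expected regret. Uniform play contributes at most $n|\Delta|/2$, which is the sum of the stand-alone regrets. So $G\ge-\varepsilon$, and the payouts $p_a=v(\{a\})$ show $\varepsilon$-stability.

When $\Delta\neq0$ and all estimates are accurate, there are at most $M+O(\log(1/\gamma)/\Delta^2)$ uniform plays. The regret is therefore
$$O\Big(M+\min\Big\{n|\Delta|,\ \frac{\log(n/\varepsilon)}{|\Delta|}\Big\}\Big)=O\big(\sqrt{n\log(n/\varepsilon)}\big).\qquad∎$$
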